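# The Signature of a Density and the Cost of Mixing It

Claude

*Autonomous unpublished manuscript*

**Abstract.** An incompressible flow cannot change the signature of a passive scalar, that is, the distribution of its values. This is why the uniform state is unreachable in the incompressible optimal transport framework of Emerick, Igraszek and Bamieh. We ask whether the signature also sets the price of approaching that state. On the flat torus of dimension $n\ge2$, with effort $\int\|Dv\|_{L^p}\,dt$ and $1<p\le n$, we show that it does, up to constants depending only on $n$ and $p$. For every bounded nonconstant density and all sufficiently small $\varepsilon$, the least effort which brings the $\dot H^{-1}$ mix-norm below $\varepsilon$ is comparable to $\Gamma^{1/p}\log(1/\varepsilon)$. Here $\Gamma$ is the value of an explicit one-dimensional transport problem between the parts of the signature above and below its mean. At unit enstrophy, a dye occupying a small volume fraction $\theta$ therefore has a best exponential mixing rate of order $\sqrt{\log(1/\theta)}$ in two dimensions and $\theta^{-1/6}$ in three, where earlier estimates allowed $\theta^{-1/2}$. For $n<p<\infty$, we show that no formula in terms of the signature can hold.

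**Keywords:** fluid mixing, optimal transport, mixing rates, enstrophy, Sobolev vector fields, capacity

**MSC Classification:** 76F25 (Primary), 49Q22, 35Q49, 46E35 (Secondary)

## 1 Introduction

The question of how fast a fluid can be mixed on a limited stirring budget took its present form in the work of Bressan (2003) and Lin, Thiffeault and Doering (2011). It is usually posed as follows: given a passive scalar and a bound on $\|Dv\|_{L^p}$, make a weak norm of the scalar decay as quickly as possible. The case $p=2$ fixes the enstrophy, and hence the power lost to viscosity.

For $p>1$, the decay is at most exponential. This follows from the estimates of Crippa and De Lellis (2008), and was proved for the $\dot H^{-1}$ norm by Seis (2013) and Iyer, Kiselev and Xu (2014). Later, Léger (2018) and Huysmans and Said (2024) gave proofs based on singular integrals. Exponential decay was attained by Alberti, Crippa and Mazzucato (2019) for particular data, by Yao and Zlatoš (2017) for all bounded data and a range of $p$ which includes $2$, and by Elgindi and Zlatoš (2019) with a single flow for all sufficiently regular data.

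These results do not identify the rate. The constructions for general data give a rate which ignores the initial state, while the obstructions depend on it. Iyer, Kiselev and Xu bound the rate by $C|A|^{-1/p}$, where $A$ is a superlevel set of the scalar, and leave open whether this dependence is optimal or persists for large times. Huysmans and Said bound it by a ratio of Lebesgue norms. For a dye of volume fraction $\theta$ stirred at unit enstrophy, these estimates leave room for any rate between $1$ and $\theta^{-1/2}$.

Recently, Emerick, Igraszek and Bamieh (2026) recast mixing as an incompressible version of optimal transport. In their framework, the effort defines a metric on the set of reachable states, and optimal mixing reduces to selecting a final state and a geodesic leading to it. They call the distribution of values of a density its *signature*, and observe that its conservation keeps the uniform state out of reach. This suggests the question: "does the signature also determine how expensive it is to get close?"

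In this paper, we show that for $1<p\le n$ it does, up to constants depending only on $n$ and $p$. Fluid above the mean must be paired with fluid below the mean. If the two members of a pair have very different concentrations, the stronger one occupies little volume and can be dragged through the weaker one in small drops. The price is then that of Stokes drag, which is governed by the capacity of the drops rather than by their volume. The best pairing solves a classical transport problem on the line, and no stirring protocol improves on it by more than a constant factor.

The paper is organized as follows. We state (Section 2) the problem and the main theorem. We prove (Section 3) the lower bound from a weak-type inequality for the relative velocities of pairs of particles. We construct (Section 4) flows which exchange two boxes exactly and restore all other fluid, and use them (Section 5) to prove the upper bound. We then specialize (Section 6) to the enstrophy, with consequences for the optimal control problem and its geodesics. Finally, we show (Section 7) that the restriction $p\le n$ is necessary, and discuss (Section 8) what remains open.

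Our results concern the flat torus and the uniform target. They are asymptotic: the accuracy at which they take effect depends on the initial arrangement. We do not identify sharp constants.

## 2 Problem Formulation

Let $\Omega=\mathbb R^n/\mathbb Z^n$ with $n\ge2$, with Lebesgue measure $\mathscr L$ and distance $|x-y|$. Fix $1<p<\infty$. We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on $n$ and $p$, and $A\asymp B$ if $A\lesssim B\lesssim A$. Identities between sets or maps are understood up to null sets.

Let $\rho_0\in L^\infty(\Omega)$ be nonconstant. We subtract its mean, so that the uniform target is $0$. The *signature* of $\rho_0$ is the probability measure $\sigma=(\rho_0)_\#\mathscr L$. Mixedness is measured by
$$\|\rho\|_{\dot H^{-1}}=\sup\Big\{\int_\Omega\rho f:\ \|\nabla f\|_{L^2}\le1\Big\}.$$

A velocity field is *admissible* if it is divergence-free and belongs to $L^1([0,T];W^{1,p})$. Its *effort* is
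$$l(v)=\int_0^T\|Dv_t\|_{L^p}\,dt .$$
We use the following facts from DiPerna and Lions (1989) and Ambrosio (2004).

- An admissible field has a unique flow $\phi_t$ of measure-preserving maps such that $t\mapsto\phi_t(x)$ is an integral curve for almost every $x$.
- These maps are invertible, and the time-reversed field generates the inverse.
- The unique bounded solution of $\partial_t\rho+\nabla\cdot(\rho v)=0$ is $\rho_t=\rho_0\circ\phi_t^{-1}$.
- Convergence of fields in $L^1_tW^{1,p}_x$ implies convergence of their flows in measure.

We call $\phi_T$ an *admissible map* of effort $l(v)$. Effort is unchanged by reparameterizing or reversing time, and it adds under concatenation. The infimum of the efforts taking $\rho_0$ to $\rho_f$ is denoted $m(\rho_0,\rho_f)$. For $p=2$, this is the enstrophy metric of Emerick et al. (2026).

**Problem 1 (Cost of Mixing).** Given $\rho_0$, determine the size, as $\varepsilon\to0$, of
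$$M(\varepsilon)=\inf\{m(\rho_0,\rho_f):\ \|\rho_f\|_{\dot H^{-1}}\le\varepsilon\}.$$

The answer involves two definitions.

**Definition 2 (Drag Function).** For $1<p\le n$ and $0<\theta\le1$, let
$$\Phi(\theta)=\begin{cases}\theta^{1-p/n}&\text{if }p<n,\\[2pt] \big(1+\tfrac1n\log\tfrac1\theta\big)^{1-n}&\text{if }p=n,\end{cases}$$
and let $\Phi(0)=0$.

The function $\Phi$ is continuous, increasing and concave on $[0,1]$, and $\theta\le\Phi(\theta)\le1$.

For $r,s>0$, the mean-zero signature with values $r$ and $-s$, and the volume fraction of its rarer phase, are
$$\sigma_{r,s}=\frac{s\,\delta_r+r\,\delta_{-s}}{r+s},\qquad \theta(r,s)=\frac{\min(r,s)}{r+s}.$$

**Definition 3 (Signature Cost).** A *pairing* of $\sigma$ is a nonnegative measure $\mu$ on $(0,\infty)^2$ such that
$$\sigma=\sigma(\{0\})\,\delta_0+\int\sigma_{r,s}\,d\mu(r,s).$$
The *signature cost* is the infimum over all pairings
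$$\Gamma=\Gamma(\sigma)=\inf_\mu\int\Phi(\theta(r,s))\,d\mu(r,s).$$

This is a Kantorovich problem. Indeed, $\mu=(1/r+1/s)\tilde\gamma$ is a pairing exactly when $\tilde\gamma$ couples the measures $r\,\sigma(dr)$ and $s\,\sigma(-ds)$ on $(0,\infty)$. Both have mass $\frac12\|\rho_0\|_{L^1}$, so pairings exist. Moreover,
$$0<\frac{\|\rho_0\|_{L^1}}{2\|\rho_0\|_{L^\infty}}\le\Gamma\le\Phi\big(|\{\rho_0>0\}|\big).\tag{1}$$
The lower bound follows from $\Phi(\theta)\ge\theta$ and $\theta\mu=\tilde\gamma/\max(r,s)$. The upper bound follows from $\int\theta\,d\mu\le|\{\rho_0>0\}|$ and Jensen's inequality.

*Remark.* The optimal pairing is explicit. In the variables $A=1/r$ and $B=1/s$, the cost against $\tilde\gamma$ is
$$c(A,B)=(A+B)\,\Phi\Big(\frac{\min(A,B)}{A+B}\Big).$$
This function is concave and homogeneous of degree one, so $\partial_Ac$ is nondecreasing in $B$. Such costs are minimized by the order-reversing coupling (Tchen, 1980). Thus the strongest positive fluid should be paired with the weakest negative fluid, and conversely. The proofs below do not use this fact.

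**Theorem 4 (Cost of Mixing).** *Let $n\ge2$ and $1<p\le n$, and let $\rho_0\in L^\infty(\Omega)$ be nonzero with mean zero. There is $\varepsilon_0>0$, depending on $\rho_0$, $n$ and $p$, such that*
$$M(\varepsilon)\asymp\Gamma(\sigma)^{1/p}\log(1/\varepsilon)\qquad\text{for all }0<\varepsilon<\varepsilon_0 .$$
*The upper bound is achieved by a single velocity field, independent of $\varepsilon$, stopped at suitable times.*

In words, the best exponential rate of mixing per unit effort is of order $\Gamma^{-1/p}$. The two-sided estimate also holds for the infimum over smooth fields, as one sees by mollifying a field which reaches accuracy $\varepsilon/2$.

## 3 Necessary Effort: General $p\le n$

Mixing requires particles of opposite sign to approach each other. We first bound (Section 3.1) their relative velocities, and then integrate (Section 3.2) this bound in time.

### 3.1 Relative Velocities of Pairs

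Let $\mathcal M$ be the centered Hardy–Littlewood maximal operator, acting on periodic functions. It is of weak type $(1,1)$ and strong type $(p,p)$ on $\Omega$ (Stein, 1970). For $v\in W^{1,p}$ and $g=\mathcal M|Dv|$, the precise representative of $v$ satisfies the classical estimate
$$|v(x)-v(y)|\lesssim|x-y|\,\big(g(x)+g(y)\big)\qquad\text{for all }x,y.\tag{2}$$

This estimate is wasteful when $x$ ranges over a large set and $y$ over a small one. Asymmetric refinements were used by Caravenna and Crippa (2021) for $p>n$, and proved by Bruè, Colombo and De Lellis (2021, Proposition 1.7) for $p\le n$ and an open range of exponents. We need an endpoint version which treats all volume ratios at once.

**Lemma 5 (Pair Inequality).** *Let $1<p\le n$. Let $\pi$ be a measure on triples $(x,y,\theta)\in\Omega\times\Omega\times(0,1]$. Suppose that the $x$-marginal of $\pi$ and the $y$-marginal of $\theta\pi$ are both at most $2\mathscr L$. Put $\nu=\Phi(\theta)\pi$, with total mass $|\nu|$. Then for every $v\in W^{1,p}$ and $\kappa>0$,*
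$$\nu\big\{|v(x)-v(y)|>\kappa|x-y|\big\}\lesssim\kappa^{-p}\|Dv\|_{L^p}^p.\tag{3}$$
*Consequently, with the quotient set to zero on the diagonal,*
$$\int\frac{|v(x)-v(y)|}{|x-y|}\,d\nu\lesssim\|Dv\|_{L^p}\,|\nu|^{1-1/p}.\tag{4}$$

*Proof.* For $k\ge0$, define the open sets $E_k=\{g>2^k\kappa\}$. Then
$$R:=\sum_{k\ge0}2^{kp}|E_k|\lesssim\kappa^{-p}\|Dv\|_{L^p}^p.$$
It suffices to show that the triples with $|v(x)-v(y)|>C_1\kappa|x-y|$ have $\nu$-measure $\lesssim R$, for some $C_1=C_1(n)$.

(1) First, we discard two sets of triples. Those with $x\in E_0$ have $\nu$-measure at most $2|E_0|\le2R$. Let $J=J(\theta)$ be the least integer $J\ge0$ with $2^{-nJ}\le\theta$. Since $\Phi(\theta)\le\theta^{1-p/n}\le2^{pJ}\theta$, the triples with $y\in E_{J}$ have $\nu$-measure at most
$$\sum_k2^{kp}\int\mathbf 1_{E_k}(y)\,\theta\,d\pi\le2R.$$

(2) Now suppose that $x\notin E_0$, $y\notin E_J$ and $x\neq y$. Lift to $\mathbb R^n$ so that $\ell=|x-y|$ is the distance on the torus. Let $y_k$ be a nearest point to $y$ outside $E_k$, and put $d_k=|y-y_k|$. Then $\ell\ge d_0\ge\dots\ge d_J=0$. Applying (2) along the chain $x,y_0,\dots,y_J=y$ gives
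$$|v(x)-v(y)|\lesssim\kappa\ell+\kappa\sum_{k<J}2^kd_k .$$
The open ball $B(y,d_k)$ lies in $E_k\cap B$, where $B=B(x,2\ell)$. Hence $d_k\le2\ell f_k^{1/n}$, where $f_k=|E_k\cap B|/|B|$. If $C_1$ is large enough, every remaining triple with $|v(x)-v(y)|>C_1\kappa\ell$ therefore has $J\ge1$ and
$$\sum_{k<J}2^kf_k^{1/n}\ge1 .$$

(3) Put $\varphi_k=\Phi(2^{-nk})$ and $w_k=2^{kp}\varphi_k^{-1/2}$. By Hölder's inequality,
$$1\le S_J\sum_{k<J}w_kf_k,\qquad S_J=\Big(\sum_{k<J}\big(2^{kn}/w_k\big)^{1/(n-1)}\Big)^{n-1}.$$
If $p<n$, then $2^{kn}/w_k=\varphi_k^{-1/2}$ grows geometrically. If $p=n$, then $(2^{kn}/w_k)^{1/(n-1)}=(1+k\log2)^{-1/2}$, so that $S_J\lesssim J^{(n-1)/2}$. In both cases, $S_J\lesssim\varphi_{J-1}^{-1/2}$. Also, $\varphi_k\ge\Phi(\theta)$ for all $k<J$.

Let $i\ge0$ be the integer with $2^{-i-1}<\Phi(\theta)\le2^{-i}$. We have shown that
$$\mathcal MF_i(x)\gtrsim2^{-i/2},\qquad\text{where }F_i=\sum_{k:\ \varphi_k>2^{-i-1}}w_k\mathbf 1_{E_k}.$$
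By the weak $(1,1)$ inequality and the bound on the $x$-marginal, the remaining triples have total $\nu$-measure at most a constant times
$$\sum_i2^{-i}\,2^{i/2}\|F_i\|_{L^1}=\sum_kw_k|E_k|\sum_{i:\ 2^{-i}<2\varphi_k}2^{-i/2}\lesssim\sum_kw_k\varphi_k^{1/2}|E_k|=R .$$
This proves the weak-type bound. Integrating $\min\{|\nu|,C\kappa^{-p}\|Dv\|_{L^p}^p\}$ over $\kappa>0$ gives (4). ∎

### 3.2 The Lower Bound

We follow the logarithm of the distance between coupled particles, as in Crippa and De Lellis (2008), Brenier, Otto and Seis (2011) and Seis (2013).

Suppose that an admissible flow achieves $\|\rho_T\|_{\dot H^{-1}}\le\varepsilon$. Then $\int\rho_Tf\le\varepsilon$ for all $1$-Lipschitz $f$. Kantorovich–Rubinstein duality gives a coupling of the positive and negative parts of $\rho_T$ with cost at most $\varepsilon$. Pulling it back to time zero, we obtain a coupling $\gamma$ of $\rho_0^+\mathscr L$ and $\rho_0^-\mathscr L$ such that
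$$\int|\phi_T(x_+)-\phi_T(x_-)|\,d\gamma(x_+,x_-)\le\varepsilon.\tag{5}$$

*Proof of the lower bound in Theorem 4.* Write $r=\rho_0(x_+)$, $s=-\rho_0(x_-)$ and $\theta=\theta(r,s)$. Define
$$\pi=(1/r+1/s)\,\gamma,\qquad\nu=\Phi(\theta)\,\pi.$$
The image of $\pi$ under $(r,s)$ is a pairing of $\sigma$, so $|\nu|\ge\Gamma$.

(1) First, we show that a definite part of $\nu$ is carried by pairs which start far apart and end close together. For every set $N$ of pairs and every $\eta>0$,
$$\nu(N)\le\pi(N)\le|\{0<|\rho_0|<\eta\}|+2\gamma(N)/\eta .$$
Fix $\eta$ so that the first term on the right is at most $\Gamma/4$. Choose nonempty compact sets $K_\pm\subset\{\pm\rho_0>0\}$ such that the integral of $|\rho_0|$ outside $K_+\cup K_-$ is at most $\eta\Gamma/16$. Let $\delta>0$ be the distance between them. These choices do not depend on the flow.

Let $A$ be the set of pairs in $K_+\times K_-$ whose final distance is at most $\sqrt\varepsilon$. If $\sqrt\varepsilon\le\eta\Gamma/16$, then (5) gives $\gamma(A^c)\le\eta\Gamma/8$. Hence $\nu(A)\ge\Gamma/2$.

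(2) Next, we check the marginal conditions. In each pair, call $x$ the point at which $|\rho_0|$ is smaller, and call the other point $y$, breaking ties by sign. Then
$$\pi\le\frac{2\gamma}{|\rho_0(x)|},\qquad\theta\pi=\frac{\gamma}{|\rho_0(y)|}.$$
For $f\ge0$ we have $\int\big(f(x_+)/r+f(x_-)/s\big)\,d\gamma\le\int_\Omega f$. Thus $\pi$ satisfies the hypotheses of Lemma 5. So does the image of $\pi|_A$ under $(x,y,\theta)\mapsto(\phi_t(x),\phi_t(y),\theta)$, because $\phi_t$ preserves measure.

(3) Finally, differentiate $\log(\sqrt\varepsilon+|\phi_t(x)-\phi_t(y)|)$ in time, integrate over $A$, and apply (4) at each time:
$$\nu(A)\log\frac{\delta}{2\sqrt\varepsilon}\le\int_0^T\!\!\int_A\frac{|v_t(\phi_t(x))-v_t(\phi_t(y))|}{|\phi_t(x)-\phi_t(y)|}\,d\nu\,dt\lesssim l(v)\,\nu(A)^{1-1/p}.$$
For small $\varepsilon$, this yields $l(v)\gtrsim\Gamma^{1/p}\log(1/\varepsilon)$. ∎

## 4 Exact Exchanges

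The upper bound uses different stirring strategies in neighboring regions. We therefore need operations whose net effect is confined to a prescribed set. We construct these for adjacent boxes (Section 4.1) and for distant boxes (Section 4.2). The surrounding fluid moves during an operation, but returns to its starting position at the end. In this section we work in $\mathbb R^n$ with compactly supported fields.

### 4.1 Adjacent Boxes

**Lemma 6 (Adjacent Exchange).** *Let $1<p<\infty$, $Q=(-1,1)^n$ and $Q^\pm=Q\cap\{\pm x_1>0\}$. There are admissible maps $\psi_u$, $0\le u\le1$, of effort $\lesssim1$ and generated by fields supported in a fixed ball, such that:*

1. *each $\psi_u$ is the identity outside $Q$;*
2. *$u\mapsto\psi_u$ is continuous in measure;*
3. *$\psi_0$ is the identity and $\psi_1(Q^\pm)=Q^\mp$.*

No continuous map has the properties required of $\psi_1$. As in Yao and Zlatoš (2017) and Alberti et al. (2019), we use the fact that Sobolev flows can change topology at a point singularity.

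*Proof.* We use the coordinates $z=|x|^n$ and $\omega=x/|x|$, in which $dx=\frac1n\,dz\,d\omega$. A subscript $S$ denotes differentiation on the unit sphere. If $W(z,\cdot)$ is a tangent field on the sphere, compactly supported in $z\in(0,\infty)$, then
$$\dot z=\operatorname{div}_SW,\qquad\dot\omega=-\partial_zW\tag{6}$$
defines a compactly supported divergence-free field.

(1) First, we round the cube. We have $Q=\{z<H_0(\omega)\}$, where $H_0=(\max_i|\omega_i|)^{-n}$. Let $H_t=e^{t\Delta_S}H_0$. This function takes values in $[1,n^{n/2}]$ and converges to a constant $z_0\ge1$. Take $W=\chi(z)\nabla_SH_t$, where the cutoff $\chi$ equals $1$ near $[1,n^{n/2}]$. On the graph of $H_t$, the system (6) reads $\dot z=\partial_tH_t$ and $\dot\omega=0$. Hence it transports the sets $\{z<H_t\}$.

The gradient of $H_0$ is bounded and of bounded variation, so $H_0\in W^{1+a,p}$ for $0<a<1/p$. The smoothing estimate for the heat semigroup gives $\|H_t\|_{W^{3,p}}\lesssim t^{-1+a/2}$ for $t\le1$, and $\|H_t-z_0\|_{W^{3,p}}$ decays exponentially for $t\ge1$. The field thus has finite effort on $(0,\infty)$.

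After reparameterizing time, we obtain an admissible map $\Psi$ taking $Q$ to the ball $B=\{z<z_0\}$. Since $H_t$ is even in $\omega_1$, the field is tangent to $\{x_1=0\}$. Therefore $\Psi(Q^\pm)=B^\pm:=B\cap\{\pm x_1>0\}$.

(2) Next, we sweep a boundary layer of $B$ into $B^+$. Put $h=z_0-z$ and $y=1+\omega_1$, so that
$$|\nabla_Sy|^2=y(2-y),\qquad\Delta_Sy=(n-1)(1-y).$$
Let $\beta=1/(4p)$ and $w=(h^2+y)^{-\beta/2}$. Take $W=h\,\tilde\chi(h)\,w\,\nabla_Sy$, where the cutoff $\tilde\chi$ equals $1$ for $|h|\le\frac14$ and is supported in $|h|<\frac12$.

The resulting field is continuous, and it is smooth except at the pole $P=\{h=y=0\}$. Its gradient is $O(|x-P|^{-\beta})$, so it belongs to $W^{1,p}$. It is tangent to the sphere $\{h=0\}$ and to the half-axis $\{y=0\}$. For $0<h\le\frac14$, (6) gives
$$\dot y\ge(1-\beta)\,w\,y(2-y),\qquad\dot h\le-hw\big[(n-1)(1-y)-\beta\big].\tag{7}$$
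In particular, in this layer $y$ is nondecreasing and $\dot h\le Ch$, and $\dot h\le-hw/4$ wherever $y\le\frac12$.

Let $\Sigma=\{y=0,\ 0<h\le\frac12\}$. A trajectory starting in $B\setminus\Sigma$ is either stationary or has $y>0$. In the latter case it cannot reach $P$, since $y$ is nondecreasing near $P$. Thus the forward flow is classical on $B\setminus\Sigma$ and maps this set continuously into $B$.

Consider a trajectory with $y>0$ which stays in $0<h\le\frac14$. While $y\le h^2$, (7) gives $\dot h\le-ch^{1-\beta}$, so this phase lasts a bounded time. Afterwards the inequality $y\ge h^2$ persists, and $\dot y\ge cy^{1-\beta/2}$ until $y$ reaches $\frac32$. Hence $y\ge\frac32$ at some time $T_0$ depending only on $n$ and $p$. Every trajectory starting in $0<h<\delta:=\frac14e^{-CT_0}$ with $y>0$ does stay in the layer until time $T_0$.

The time-$T_0$ map $Z$ therefore preserves $B$, is continuous on $B\setminus\Sigma$, and satisfies
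$$Z^{-1}(B^-)\subset K:=\{h\ge\delta\}.$$

(3) Now we detach $B^-$ from the boundary. Let $f_u$ be the flow of (6) with $W=-\zeta(h)\nabla_Sy$, where $\zeta\ge0$ is smooth, compactly supported in $(0,z_0)$, and equal to $1$ on $[\delta/2,\frac12]$. This flow is smooth and supported in $B$.

On the half-axis, $\dot h=(n-1)\zeta(h)$. Hence $f_1^{-1}(\Sigma)\subset\{h<\delta\}$, and $f_1(K)$ is a compact subset of $B\setminus\Sigma$. The maps $Y_u=Z\circ f_u\circ Z^{-1}$ are the identity outside $B$, and $Y_1(B^-)$ lies in the compact subset $K'=Z(f_1(K))$ of $B$.

(4) Finally, we rotate. Let $\iota$ be the half-turn in the $(x_1,x_2)$-plane. Let $g_u$ rotate each point in this plane by the angle $u\pi\xi(|x|)$, where the smooth radial cutoff $\xi$ equals $1$ on a ball containing $K'$ and is supported in $B$. Define
$$\psi_u=\Psi^{-1}\circ(\iota\circ Y_u^{-1}\circ\iota)\circ g_u\circ Y_u\circ\Psi .$$
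Each of the five factors is admissible with bounded effort, and the middle three are the identity outside $B$. Composition of invertible measure-preserving maps is continuous in measure, so $\psi_u$ depends continuously on $u$. At $u=0$ it is the identity.

At $u=1$, we have $g_1=\iota$ on $Y_1(B^-)$, so the product of the middle three factors agrees with $\iota$ on $B^-$. Thus $\psi_1(Q^-)=Q^+$, and consequently $\psi_1(Q^+)=Q^-$. ∎

By affine scaling, Lemma 6 applies to the two halves of any box $S$ whose side ratios are at most $4$. The effort is then $\lesssim|S|^{1/p}$.

### 4.2 Distant Boxes

We move a small box by cutting off the potential of a constant field. Moving blobs of this kind also appear in the nonuniqueness constructions of Bruè et al. (2021) and Kumar (2024).

**Lemma 7 (Distant Exchange).** *Let $1<p\le n$. There is an integer $N_0=N_0(n)$ with the following property. Let $S,S'$ be boxes of equal volume $a^n$, with side ratios at most $4$, whose centers are at distance $\ell\ge N_0a$. Then an admissible map of effort*
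$$\lesssim\big(\ell^n\,\Phi(a^n/\ell^n)\big)^{1/p}$$
*exchanges $S$ and $S'$ and is the identity elsewhere. Its field is supported within distance $C\ell$ of $S$.*

*Proof.* For a trace-free matrix $A$ and a vector $e$,
$$Ax=\tfrac1n\operatorname{div}(Ax\otimes x-x\otimes Ax),\qquad e=\tfrac1{n-1}\operatorname{div}(e\otimes x-x\otimes e).$$
Multiplying either skew-symmetric potential by a cutoff keeps the field divergence-free.

(1) First, deform each box into a cube with the same center and with one edge parallel to the line of centers. This uses a bounded path in $SL(n)$, cut off at distance $Ca$ from the center, and has effort $\lesssim a^{n/p}$. For large $N_0$ the two deformations have disjoint supports.

(2) Next, translate one cube toward the other at unit speed, until the distance $R$ between their centers has decreased from $\ell$ to $N_0a$. We use a radial cutoff $\chi$ about the moving center, equal to $1$ for $|x|\le b:=\sqrt n\,a$ and to $0$ for $|x|\ge R/2$. Taking $N_0\ge4\sqrt n$, we have $R/2\ge2b$, and the other cube stays fixed. The field satisfies $|Dv|\lesssim|\chi'|+|x||\chi''|$.

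If $p<n$, cut off between $b$ and $2b$. Then $\|Dv\|_{L^p}\lesssim a^{n/p-1}$, and the effort is
$$\lesssim\ell a^{n/p-1}=\big(\ell^n\Phi(a^n/\ell^n)\big)^{1/p}.$$

If $p=n$, let $\chi$ be a fixed smooth step function of $\log(|x|/b)/\log(R/2b)$. Then $\|Dv\|_{L^n}\lesssim(1+\log(R/a))^{(1-n)/n}$. Since
$$1+\log(\ell/a)\le\big(1+\log(R/a)\big)\big(1+\log(\ell/R)\big),$$
integration in $R$ gives effort $\lesssim\ell\,(1+\log(\ell/a))^{(1-n)/n}$, as required.

(3) Finally, $N_0-1$ adjacent exchanges bring the moving cube next to the other one. Let $F$ be the composition of all maps so far, and let $\psi_1$ exchange the two adjacent cubes. Then $F^{-1}\circ\psi_1\circ F$ has the required action. The additional efforts of order $a^{n/p}$ are within the stated bound because $\Phi(\theta)\ge\theta$. ∎

## 5 Sufficient Effort: General $p\le n$

We divide $\Omega$ by bisecting the coordinate directions in cyclic order. The $2^k$ boxes obtained after $k$ steps are the *cells of generation $k$*, and each cell has two *children*. A density $\rho$ is *balanced* on a cell $Q$ if $\int_Q\rho=0$. If $\rho$ is balanced on all cells of generation $k$, then the Poincaré inequality on each cell gives
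$$\|\rho\|_{\dot H^{-1}}\lesssim2^{-k/n}\|\rho\|_{L^2}.\tag{8}$$

The plan of balancing one generation at a time by the intermediate value theorem is due to Yao and Zlatoš (2017). Our task is to do this at effort $\Gamma^{1/p}$ per generation. We describe (Section 5.1) an expensive and a cheap balancing step, sort the fluid (Section 5.2) so that the cheap step applies where it should, and then iterate (Section 5.3).

### 5.1 Balancing a Cell

An admissible map is *local to $Q$* if it is the identity outside $Q$ and is generated by a field supported within distance $C\operatorname{diam}Q$ of $Q$, where $C=C(n,p)$ is fixed. We only use cells small enough that these neighborhoods embed in the torus.

Local maps can be run in parallel. Suppose that each cell $Q$ of one generation carries a local map of effort $\lesssim(P_Q|Q|)^{1/p}$. Split the cells into boundedly many classes, each with disjoint supports. Within a class, run all fields simultaneously at constant speed for unit time. The resulting map acts on every cell as prescribed, with effort
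$$\lesssim\Big(\sum_QP_Q|Q|\Big)^{1/p}.\tag{9}$$

**Lemma 8 (Dense Step).** *Let $1<p<\infty$, and let $\rho$ be bounded and balanced on $Q$. A map local to $Q$, of effort $\lesssim|Q|^{1/p}$, balances $\rho$ on both children.*

*Proof.* Apply Lemma 6 to the two children. The integral of $\rho\circ\psi_u^{-1}$ over one child is continuous in $u$ and takes opposite values at $u=0$ and $u=1$. ∎

The cheap step applies to densities which resemble a constant background containing at most two small drops.

**Definition 9 (Types and Models).** A *type* is a list $\tau=(b,a_1,a_2,\theta_1,\theta_2)$ with $a_1\ne b$, $\theta_1>0$, $\theta_2\ge0$ and $\theta_\tau:=\theta_1+\theta_2<1$, such that
$$\sigma_\tau=(1-\theta_\tau)\delta_b+\theta_1\delta_{a_1}+\theta_2\delta_{a_2}$$
has mean zero. Its *tolerance* is $e_\tau=\theta_1|a_1-b|/10$.

In each cell $Q$, mark the points $q_1$ and $q_2$ lying one quarter and one third of the way along the main diagonal. A *model* of type $\tau$ on $Q$ is a function equal to $a_j$ on a cube $D_j$ centered at $q_j$, and to $b$ elsewhere in $Q$, where
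$$0<|D_1|\le2\theta_1|Q|,\qquad|D_2|=\theta_2|Q|.$$

The six marked points of a cell and its children are at mutual distances $\gtrsim\operatorname{diam}Q$. We fix $\theta_0=\theta_0(n)>0$ so small that cubes of volume at most $2\theta_0|Q|$ about these points are disjoint, each lie in a single child, and satisfy the separation hypothesis of Lemma 7. Models are only used when $\theta_\tau\le\theta_0$.

**Lemma 10 (Dilute Step).** *Let $1<p\le n$, and let $\bar\rho$ be a model of type $\tau$ on $Q$, with $\theta_\tau\le\theta_0$. Suppose that $\rho$ is bounded and balanced on $Q$, and that $\int_Q|\rho-\bar\rho|\le e_\tau|Q|$. Then a map local to $Q$, of effort $\lesssim(\Phi(\theta_\tau)|Q|)^{1/p}$, balances $\rho$ on both children and turns $\bar\rho$ into a model of type $\tau$ on each child.*

*Proof.* Write $|D_1|=\vartheta|Q|$. Since $\int_Q\bar\rho=(a_1-b)(\vartheta-\theta_1)|Q|$, the hypotheses give $|\vartheta-\theta_1|\le\theta_1/10$.

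Let $Q'$ be the child containing $D_1$ and $D_2$, and let $Q''$ be the other child. Cut $D_2$ into two equal boxes $D_2',D_2''$. Cut $D_1$ into boxes $D_1',D_1''$ with $|D_1''|=\xi|D_1|$, where $\xi\in[\frac14,\frac34]$. By Lemma 7, exchange each nonempty $D_j'$ with the cube of equal volume at the $j$th marked point of $Q'$. Likewise, exchange each nonempty $D_j''$ with the corresponding cube $C_j''$ in $Q''$.

The effort is as stated, since $\Phi$ is increasing and concave. The transported $\bar\rho$ is a model on each child, since $\frac32\vartheta\le2\theta_1$.

The integral of the transported $\rho$ over $Q''$ is
$$I(\xi)=\int_{Q''\setminus(C_1''\cup C_2'')}\rho+\int_{D_1''\cup D_2''}\rho ,$$
which is continuous in $\xi$. It differs by at most $e_\tau|Q|$ from the corresponding integral for $\bar\rho$, namely
$$(a_1-b)\big(\xi\vartheta-\theta_1/2\big)|Q|.$$
The factor $\xi\vartheta-\theta_1/2$ is at most $-0.225\,\theta_1$ at $\xi=\frac14$ and at least $0.175\,\theta_1$ at $\xi=\frac34$. Thus $I$ changes sign, and we choose $\xi$ with $I(\xi)=0$. Since $Q$ is balanced, $Q'$ is then balanced too. ∎

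### 5.2 Sorting the Fluid

The initial arrangement can be replaced, up to a small error, by any other arrangement with nearly the same signature. The effort may be large, but it is spent only once.

**Lemma 11 (Sorting).** *Let $\bar\rho$ be bounded and balanced on every cell of generation $k_0$. Suppose that its signature is within $1$-Wasserstein distance $\eta>0$ of $\sigma$. Then an admissible map takes $\rho_0$ to a density $\rho$ which is balanced on every cell of generation $k_0$ and satisfies $\|\rho-\bar\rho\|_{L^1}\le9\eta$.*

*Proof.* Call the cells of generation $k_0$ coarse and those of generation $k>k_0$ fine. Let $\mathbb E$ denote averaging over fine cells. Choose $k$ so large that
$$\|\rho_0-\mathbb E\rho_0\|_{L^1}\le\eta,\qquad\|\bar\rho-\mathbb E\bar\rho\|_{L^1}\le\eta,\qquad4\cdot2^{k_0-k}\|\rho_0\|_{L^\infty}\le\eta .$$

Any two fine cells can be made adjacent by a chain of exchanges. Conjugating $\psi_u$ by this chain gives a continuous family of admissible maps which starts at the identity, ends by exchanging the two cells, and fixes everything outside them. Complete exchanges permute the averages over fine cells and preserve $\|\rho-\mathbb E\rho\|_{L^1}$.

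(1) The signatures of $\mathbb E\rho_0$ and $\mathbb E\bar\rho$ are within distance $3\eta$. Matching their values in increasing order, and realizing this permutation by exchanges, we reach a state $\rho$ with $\|\mathbb E\rho-\mathbb E\bar\rho\|_{L^1}\le3\eta$. In particular,
$$I:=\sum_{Q\text{ coarse}}\Big|\int_Q\rho\,\Big|\le3\eta .$$

(2) If $I>0$, choose a coarse cell with positive integral and one with negative integral. In each, choose a fine cell whose integral has the same sign. Run the family exchanging these two fine cells, stopping early if either coarse cell becomes balanced. This changes $\mathbb E\rho$ in $L^1$ by exactly the amount by which it decreases $I$.

Repeat the operation. No coarse integral reverses sign, and balanced coarse cells are not used again, so at most $2^{k_0}$ operations stop early. Each complete exchange reduces the number of positive fine cells lying in positive coarse cells. The procedure therefore ends with $I=0$ after finitely many steps.

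At the end, $\|\mathbb E\rho-\mathbb E\bar\rho\|_{L^1}\le6\eta$. Each operation which stopped early increased $\|\rho-\mathbb E\rho\|_{L^1}$ by at most $4\cdot2^{-k}\|\rho_0\|_{L^\infty}$, so this quantity is at most $2\eta$. The triangle inequality gives the result. ∎

### 5.3 The Upper Bound

*Proof of the upper bound in Theorem 4.* (1) First, we decompose $\sigma$ into types. Choose a pairing $\mu$ of cost at most $2\Gamma$. Each $\sigma_{r,s}$ equals $\sigma_\tau$ for a type with $\theta_1=\theta(r,s)$ and $\theta_2=0$.

If $\sigma_0:=\sigma(\{0\})$ is positive, write
$$\sigma=(1-q)\int\sigma_{r,s}\,d\mu+\int\Big(q\,\sigma_{r,s}+\frac{\sigma_0}{1-\sigma_0}\,\delta_0\Big)d\mu ,\qquad0<q<1 .$$
The last integrand is a multiple of $\sigma_\tau$ for a type with $b=0$, $a_1=r$ and $a_2=-s$. Its fraction $\theta_\tau$ does not depend on $(r,s)$ and tends to zero with $q$. Choose $q$ so that $\Phi(\theta_\tau)\le\Gamma$.

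In either case, we obtain a probability measure $\Pi$ on types with
$$\sigma=\int\sigma_\tau\,d\Pi,\qquad\int\Phi(\theta_\tau)\,d\Pi\le3\Gamma .$$
Choose $e_*>0$ with $\Pi\{e_\tau<e_*\}\le\Gamma$. Call a type *dilute* if $\theta_\tau\le\theta_0$ and $e_\tau\ge e_*$. Set $P_\tau=\Phi(\theta_\tau)$ for dilute types and $P_\tau=1$ otherwise. Then
$$\int P_\tau\,d\Pi\le\frac{3\Gamma}{\Phi(\theta_0)}+\Gamma\lesssim\Gamma .$$

(2) Next, we prepare the fluid. Put $\eta=e_*\Gamma/9$. Sample types independently from $\Pi$. The measures $\sigma_\tau$ are almost surely supported in a fixed bounded interval. By the law of large numbers, for some large $k_0$ we can assign a type $\tau(Q)$ to each cell of generation $k_0$ so that
$$\sum_QP_{\tau(Q)}|Q|\lesssim\Gamma,\qquad W_1\Big(\sum_Q|Q|\,\sigma_{\tau(Q)},\ \sigma\Big)\le\eta .\tag{10}$$

If $\tau(Q)$ is dilute, label $Q$ dilute and let $\bar\rho$ on $Q$ be the model with $|D_1|=\theta_1|Q|$. Otherwise, label $Q$ dense and let $\bar\rho$ on $Q$ be any function with distribution $\sigma_{\tau(Q)}$. Lemma 11 takes $\rho_0$, at some finite effort $M_0$, to a state $\rho$ which is balanced on these cells and satisfies
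$$\|\rho-\bar\rho\|_{L^1}\le e_*\Gamma.\tag{11}$$
From now on we transport $\rho$ and $\bar\rho$ by the same maps, so (11) is preserved.

(3) Now we iterate. At each generation $k\ge k_0$, first relabel as dense every dilute cell with
$$\int_Q|\rho-\bar\rho|>e_*|Q|.\tag{12}$$
Then apply Lemma 10 to the remaining dilute cells and Lemma 8 to the dense cells. Children inherit the label and type of their parent. Afterwards, $\rho$ is balanced on all cells of generation $k+1$, and $\bar\rho$ is a model on the dilute ones.

The relabeled cells, taken over all generations, are pairwise disjoint. Each is mapped onto itself by all subsequent steps, so it continues to satisfy (12). By (11), their total volume is at most $\Gamma$. Together with (9) and (10), this shows that every generation has effort $\lesssim\Gamma^{1/p}$.

We thus reach generation $k$ with effort at most $M_0+C\Gamma^{1/p}k$. By (8), accuracy $\varepsilon$ is attained at some $k\lesssim\log(1/\varepsilon)$ once $\varepsilon$ is small. Since $\Gamma>0$, decreasing $\varepsilon_0$ absorbs $M_0$. No choice in the construction depended on $\varepsilon$. ∎

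## 6 Special Case: The Enstrophy Metric

We now take $p=2$, which is covered by Theorem 4 in every dimension $n\ge2$. We evaluate the rate $\Gamma^{-1/2}$ in three examples, and then return to the optimal control problem.

*A drop of dye.* Let $\rho_0=\mathbf 1_A-\theta$, where $A$ is any measurable set of volume $\theta\in(0,\frac12]$. There is only one pairing, and $\Gamma=\Phi(\theta)$. The best rate is therefore of order
$$\sqrt{\log(1/\theta)}\quad(n=2),\qquad\theta^{1/n-1/2}\quad(n\ge3).$$
It is unbounded as $\theta\to0$, but much smaller than the bound $\theta^{-1/2}$ recalled in the introduction.

*Two dyes in a neutral solvent.* Let $\rho_0$ take the values $1$ and $-1$ on sets of volume $a/2$ each, and vanish elsewhere. Then $\Gamma=a\,\Phi(\frac12)$, and the rate is of order $a^{-1/2}$. For these data the bound of Iyer et al. (2014) has the right order. Its dependence on the size of the support persists for large times, however that support is arranged.

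*Strong and weak dyes.* Let $\rho_0$ take the values $\pm1$ on volumes $\theta/2$ and the values $\pm\theta/(1-\theta)$ on volumes $(1-\theta)/2$, with $\theta<\frac12$. Pairing each value with its negative costs $\Phi(\frac12)$. Pairing each strong dye with the opposite weak dye costs only $\Phi(\theta)$. Thus the minimization in Definition 3 matters even for symmetric signatures.

The optimal mixing problem of Emerick et al. (2026), with enstrophy penalty and mixedness measured in $\dot H^{-1}$, has the value
$$V=\inf_v\Big\{\int_0^T\|Dv_t\|_{L^2}^2\,dt+\alpha\|\rho_T\|_{\dot H^{-1}}^2\Big\}.$$

**Corollary 12 (Value of the Mixing Problem).** *For $\rho_0$ as in Theorem 4, and for $\alpha T$ sufficiently large depending on $\rho_0$,*
$$V\asymp\frac{\Gamma(\sigma)}{T}\log^2(\alpha T).$$

*Proof.* Reparameterizing to constant speed gives
$$TV=\inf_{\rho_f}\big\{m^2(\rho_0,\rho_f)+\alpha T\|\rho_f\|_{\dot H^{-1}}^2\big\}.$$
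For the upper bound, apply Theorem 4 with $\varepsilon=(\alpha T)^{-1/2}$. For the lower bound, either $\|\rho_f\|_{\dot H^{-1}}\le(\alpha T)^{-1/4}$ and Theorem 4 applies, or the penalty alone exceeds $(\alpha T)^{1/2}$. ∎

One consequence is that a planar pattern need not be best mixed by a planar flow.

**Corollary 13 (Symmetry Breaking).** *Let $n=3$, and let $\rho_0=\mathbf 1_A-\theta$ be independent of $x_3$, with $|A|=\theta\in(0,\frac12]$. For sufficiently large $\alpha T$, restricting the mixing problem to fields independent of $x_3$ multiplies its value by a factor $\gtrsim\theta^{-1/3}/\log(1/\theta)$. In particular, if $\theta$ is small, no such field is optimal.*

*Proof.* For such a field, $(v_1,v_2)$ is divergence-free on the two-dimensional torus, and $v_3$ does not affect $\rho$. Compare Corollary 12 in dimensions two and three. ∎

Another consequence concerns the geodesic equations of Emerick et al. (2026). For $n=2$, these say that $\rho$ and a costate $\lambda$ are both transported by the zero-mean divergence-free field satisfying
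$$-\Delta\operatorname{curl}v=\partial_1\rho\,\partial_2\lambda-\partial_2\rho\,\partial_1\lambda.\tag{13}$$
For a small drop, no single smooth solution remains efficient for all time.

**Proposition 14 (Smooth Geodesics).** *Let $n=2$ and $\rho_0=f-\int_\Omega f$, where $f\ge0$ is smooth and nonzero, with support of area at most $\theta\le\frac12$. The best rate $\Gamma^{-1/2}$ is $\gtrsim\sqrt{\log(1/\theta)}$. However, for every smooth solution of the geodesic equations starting at $\rho_0$ with $\|Dv_t\|_{L^2}\equiv1$, there is $c>0$ such that $\|\rho_t\|_{\dot H^{-1}}\ge ce^{-3t}$ for all $t\ge0$.*

*Proof.* The first claim follows from (1).

The right side of (13) is the Jacobian of two transported functions, so it is transported and stays bounded. Elliptic regularity then gives $\|D^2v_t\|_{L^\infty}\le L$ for some $L$ independent of $t$.

Let $A_0=\{f=0\}$, so that $|A_0|\ge\frac12$ and $\rho_0=-s_0:=-\int_\Omega f$ on $A_0$. Choose $0<\delta\le1/L$ smaller than the distance from $A_0$ to $\{\rho_0>0\}$. By Taylor's formula,
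$$\frac d{dt}\log\min\big\{\delta,|\phi_t(x_+)-\phi_t(x_-)|\big\}\ge-|Dv_t(\phi_t(x_-))|-1 .$$
Take the coupling (5) at time $T$, restrict it to $x_-\in A_0$, and divide by its mass $s_0|A_0|$. Under this probability measure, $x_-$ is uniform on $A_0$. Averaging and applying the inequalities of Jensen and Cauchy–Schwarz, we obtain
$$\log\frac{\|\rho_T\|_{\dot H^{-1}}}{s_0|A_0|}\ge\log\delta-\big(|A_0|^{-1/2}+1\big)T\ge\log\delta-3T.\qquad∎$$

## 7 Special Case: Exponents Above the Dimension

When $p>n$, points have positive capacity, and moving an arbitrarily small drop has a definite price. The arrangement of the fluid then affects the rate.

**Proposition 15 (Dependence on the Arrangement).** *Let $n<p<\infty$, and let $a=2^{-k}$ with $k$ large. There are two mean-zero densities with values in $\{-1,0,1\}$ and the same signature such that, for all sufficiently small $\varepsilon$,*
$$M(\varepsilon)\lesssim a^{1/p}\log(1/\varepsilon)\ \text{ for the first},\qquad M(\varepsilon)\gtrsim\log(1/\varepsilon)\ \text{ for the second}.$$

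*Proof.* Let $U=(0,\frac14)^n$. For each $j\ge2$, place in every dyadic cube of side $2^{-j}$ in $U$ a concentric cube of relative volume $a2^{-j}$. Let $A_j$ be the union of these small cubes, and let $A=\bigcup_jA_j$, so that $|A|\le a/2$. The second density is $\mathbf 1_A-\mathbf 1_{A+e_1/2}$. The first is any density with the same signature supported in one cell of volume $a$.

For the first density, apply Lemma 8 to that cell and all of its descendants. The bound follows from (8) and (9).

For the second, consider a flow of effort $l$ which attains accuracy $\varepsilon$. Fix $q\in(n,p)$. Morrey's inequality gives
$$|v(x)-v(y)|\lesssim|x-y|\,\big(\mathcal M|Dv|^q(x)\big)^{1/q}\qquad\text{for all }x,y,$$
as used by Caravenna and Crippa (2021). By Grönwall's inequality and the maximal theorem, there is a function $G$ with $\|G\|_{L^p}\lesssim l$ such that
$$e^{-G(x)}|x-y|\le|\phi_T(x)-\phi_T(y)|\le e^{G(x)}|x-y|$$
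for all $x,y$ outside a null set.

By Chebyshev's inequality, at least half of the dyadic cubes of side $2^{-j}$ in $U$ contain such a point $x$ with $G(x)\le Cl$. The part of $A_j$ in these cubes has volume $\gtrsim a2^{-j}$. By (5), it contains a point $y$ coupled to some $y'\in A+e_1/2$, both outside the null set, with $|\phi_T(y)-\phi_T(y')|\lesssim2^j\varepsilon/a$.

Take $x$ in the dyadic cube containing $y$. Then $|x-y|\lesssim2^{-j}$ and $|x-y'|\ge\frac14$, so
$$\tfrac14e^{-Cl}\le|\phi_T(x)-\phi_T(y')|\lesssim2^{-j}e^{Cl}+2^j\varepsilon/a .$$
Choosing $2^{-j}\asymp\sqrt\varepsilon$ gives $e^{-2Cl}\lesssim\sqrt\varepsilon/a$, and the claim follows. ∎

Since $a$ is arbitrarily small, no function of the signature can replace $\Gamma$ in Theorem 4 when $n<p<\infty$. The enstrophy in the plane lies exactly on the borderline.

## 8 Discussion

We have shown that, on the flat torus and for $1<p<\infty$, the signature determines the best exponential mixing rate up to constants precisely when $p\le n$. In that range, the asymptotic cost of the incompressible transport problem is governed by a classical transport problem on the space of values of the density. The lower bound rests on a weak-type inequality for pairs of particles. The upper bound rests on exact exchanges of boxes, which allow small drops to be distributed while almost all of the surrounding fluid is restored.

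The choice of mix-norm plays little role. The lower bound uses only the $1$-Wasserstein distance between the positive and negative parts of the density, and the upper bound balances every cell exactly. Theorem 4 therefore also holds when mixedness is measured by any $q$-Wasserstein distance between these parts, $1\le q\le\infty$.

We have not shown that $M(\varepsilon)/\log(1/\varepsilon)$ converges, nor that its limit points are exactly equal for densities with the same signature. Nonuniform targets are also open. There we expect the pairing problem to be replaced by a martingale transport problem between the signatures of the target and of the initial state.
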